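# Optimal Pure Exploration from the Inference Rule Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of an optimal explorer is already contained in its inference rule. In-context pure exploration trains two networks. One outputs the posterior of the true hypothesis, and the other learns in a simulator which queries to make. The first network predicts no observations, yet we show that it determines the second. For binary observations, including Bernoulli bandits under any prior, the posterior on datasets of size at most $N$ fixes the optimal $N$-step $Q$-function. A linear program followed by backward induction recovers it without a simulator. When answer probabilities are bounded away from zero, the recovery is Lipschitz, with worst-case condition number $2^{\Theta(N)}$. For Gaussian rewards, the posterior on all datasets fixes the prior up to an independent block of useless arms, and we characterize the reward families with this property. In particular, Thompson sampling with a full-support prior determines that prior. With three possible outcomes the recovery fails, and knowing only the inference rule costs exactly a factor $K$ in budget, where $K$ is the number of arms.

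## 1 Introduction

In pure exploration, a learner queries an environment in order to identify a hypothesis $H^\star$. The In-Context Pure Explorer (ICPE) of Russo, Welch and Pacchiano (2025) splits this task between two networks. An inference network $I(h\mid D)$ learns the posterior of $H^\star$ given data $D$, and a $Q$-network learns where to query and when to stop. To measure the value of the second network, the authors compare ICPE with two methods built on the first, $I$-DPT and $I$-IDS. Both do worse.

There are two possible explanations. These baselines may use $I$ poorly, since both are myopic. Or $I$ may lack information that planning needs. The second explanation is plausible: $I$ says what to believe after an answer, but not how likely that answer is. Indeed, $I$-IDS must be given a separate predictive law.

For a binary query $a$ there is a familiar partial remedy. Posteriors form a martingale, so the probability of the answer $1$ is

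$$
p_a(D)=\frac{I(h\mid D)-I(h\mid D^{a,0})}{I(h\mid D^{a,1})-I(h\mid D^{a,0})},\tag{1}
$$

where $D^{a,x}$ is $D$ extended by the answer $x$. However, (1) reads $0/0$ for a query that has no immediate information and pays off only later. Such queries are a main reason to plan ahead. Moreover, the predictive law is in general not determined by $I$, and for Gaussian rewards the martingale identity gives only finitely many equations for an unknown density.

We show that the optimal explorer is determined regardless. The extra ingredient is that the posterior does not depend on the order in which answers arrive. This turns equality of two inference rules into a polynomial identity, and unique factorization shows that whatever $I$ leaves undetermined is irrelevant to the decision. We then determine how accurate $I$ must be, and where the phenomenon ends.

## 2 Problem Setting

> *If we know only the posterior of $H^\star$ as a function of the data, can we explore as well as a learner who knows the prior?*

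**Models and inference rules.** Fix a finite query set $\mathcal A$, a finite hypothesis set $\mathcal H$ and a horizon $N$. Each query $a$ has an answer $X_a\in\{0,1\}$. A *dataset* $D$ assigns answers to $|D|\le N$ queries. A *model* is a family of numbers $Z_h(D)\ge0$, read as $\mathbb P(H^\star=h,D)$, such that

$$
\sum_h Z_h(\emptyset)=1,\qquad Z_h(D)=Z_h(D^{a,0})+Z_h(D^{a,1})\quad(|D|<N,\ a\notin D).\tag{2}
$$

Every joint law of $H^\star$ and the answers gives a model. Conversely, a model gives consistent laws of $(H^\star,X_T)$ for all $|T|\le N$.

Write $Z(D)=\sum_hZ_h(D)$. When $Z(D)>0$, set

$$
I(h\mid D)=Z_h(D)/Z(D),\qquad p_a(D)=Z(D^{a,1})/Z(D).
$$

A model is *compatible* with a table $I$ if $Z_h(D)=I(h\mid D)Z(D)$ for all $h$ and $D$. It is *$\kappa$-nondegenerate*, for $\kappa>0$, if $Z(D^{a,x})\ge\kappa Z(D)$ always. Primed symbols refer to a second model $Z'$.

**Example 2.1 (Best-arm identification).** In a Bernoulli bandit, let the query $(i,j)$ return the $j$-th reward of arm $i$. Any prior on the means gives a model, including priors with correlated or "magic" arms. Here $I$ depends only on the success and failure counts, so each of its values occurs at an ordinary history. Generalized search with yes/no tests is another example.

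**Fixed budget and fixed confidence.** An *explorer* chooses queries, stops after $\tau\le N$ of them, and recommends a hypothesis. Its *value* is its accuracy minus $c\,\mathbb E[\tau]$, where $c\ge0$. The optimal values satisfy

$$
Q(D,\mathrm{stop})=\max_hI(h\mid D),\qquad Q(D,a)=-c+\mathbb E[V(D^{a,X_a})\mid D],
$$

where $V(D)$ is the maximum over the available actions. Taking $c=0$ gives the fixed budget problem. Taking $c=1/\lambda$ gives ICPE's Lagrangian for the fixed confidence problem, which minimizes $\mathbb E[\tau]$ subject to accuracy at least $1-\delta$.

## 3 Planning from the Inference Rule

We first state the results and then turn them into an algorithm. All proofs are in Appendix B.

### 3.1 Theoretical Results

**Binary observations.** The first result needs no positivity or identifiability assumption.

**Theorem 3.1 (The inference rule determines $Q$).** *Let $Z$ and $Z'$ be compatible with the same table $I$. For every $c\ge0$,*

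$$
Q(D,\cdot)=Q'(D,\cdot)\qquad\text{whenever }Z(D)Z'(D)>0.
$$

*Hence one explorer, depending only on $I$ and $c$, is optimal in every compatible model. Likewise, one randomized explorer, depending only on $I$ and $\delta$, solves the fixed confidence problem in every compatible model whenever that problem is feasible.*

The theorem uses $I$ only up to the planning horizon. The reason it holds is captured by the following notion. Given two laws of $(H^\star,(Y_a)_{a\in T})$, call $B\subseteq T$ **idle** if

- under each law, $Y_B$ is independent of $(H^\star,Y_{T\setminus B})$, and
- $(H^\star,Y_{T\setminus B})$ has the same distribution under both laws.

We show that every set of at most $N$ queries has an idle subset, possibly empty. Thus two compatible models differ only in independent noise.

**Approximate inference.** A trained network is never exact. The next result bounds the effect of its errors.

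**Theorem 3.2 (Stability).** *Let $Z,Z'$ be $\kappa$-nondegenerate, with $|I(h\mid D)-I'(h\mid D)|\le\varepsilon$ for all $h$ and $D$. Then, for every $c\ge0$,*

$$
\|Q-Q'\|_\infty\le(17/\kappa)^{4N}\,\varepsilon .
$$

There is no lower bound on how informative a query must be, and the constant does not depend on $|\mathcal A|$ or $|\mathcal H|$. Section 4 shows that exponential growth in $N$ is unavoidable.

**General rewards.** Now let arm $i\in[K]$ return i.i.d. rewards with density $\varphi_{\theta_i}$. A prior is any law of $(H^\star,\theta_1,\dots,\theta_K)$, and $I$ is given by Bayes' formula on datasets of every finite size.

We assume that the parameter space $\Theta$ is standard Borel, the reward space is separable metric, and distinct parameters have distinct densities. We also assume that $\varphi_\theta(x)$ is positive, continuous in $x$, and Borel and bounded in $\theta$ for each $x$.

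Call the family *pair-identifiable* if the pointwise product $\varphi_\theta\varphi_\vartheta$ determines the unordered pair $\{\theta,\vartheta\}$.

**Theorem 3.3 (The inference rule determines the prior).** *The following are equivalent.*

*(a) The family is pair-identifiable.*

*(b) For every $K$, any two priors with the same inference rule admit an idle set of arms, taking $Y_i=\theta_i$.*

*When these hold, the inference rule determines $Q$ for every horizon and every $c$.*

One-parameter exponential families $\varphi_\theta(x)=e^{\theta x-\psi(\theta)}$ are pair-identifiable. The product reveals $\theta+\vartheta$ and $\psi(\theta)+\psi(\vartheta)$, and $\psi$ is strictly convex. The theorem therefore covers Bernoulli, Poisson and known-variance Gaussian rewards.

**Corollary 3.4 (Thompson sampling determines its prior).** *Consider $K\ge2$ Bernoulli arms with means in $(0,1)$, or Gaussian arms with known variance and means in $\mathbb R$. Let $H^\star$ be the best arm, assumed almost surely unique. If $\mathcal P$ has full support, and $\mathcal P'$ gives the same Thompson sampling probabilities after every history, then $\mathcal P'=\mathcal P$.*

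### 3.2 Practical Implementation

Although the inference rule is a ratio, compatibility with it is a linear condition on $Z$. We can therefore solve for a self-consistent model and plan in it.

> **Algorithm 1 (Inference-only planning).**
>
> **Input:** a table $\hat I$, a tolerance $\varepsilon\ge0$, a margin $\kappa\ge0$, and a cost $c$.
>
> 1. Find $Z'\ge0$ satisfying (2) and the linear constraints
> $$|Z'_h(D)-\hat I(h\mid D)Z'(D)|\le\varepsilon Z'(D),\qquad Z'(D^{a,x})\ge\kappa Z'(D).$$
> Take a solution of maximal support, such as a relative interior point.
> 2. Compute $Q'$ by backward induction.
> 3. **Return** the explorer that is greedy for $Q'$ and recommends $\arg\max_hI'(h\mid D)$.

For a $K$-armed Bernoulli bandit we may index the variables by counts. The program then has $|\mathcal H|\binom{N+2K}{2K}$ variables, which is polynomial in $N$ for fixed $K$.

**Proposition 3.5 (Guarantees).** *Suppose that $\hat I$ is within $\varepsilon$ of the true inference rule wherever $Z(D)>0$.*

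*(i) If $\varepsilon=0$, Algorithm 1 with $\kappa=0$ is optimal.*

*(ii) If $Z$ is $\kappa$-nondegenerate, the algorithm loses at most $4(N+1)(17/\kappa)^{4N}\varepsilon$ in value.*

*(iii) Let $Z$ be arbitrary and $c=0$. Run step 1 with $\kappa=0$, and plan in the model obtained from $Z'$ by flipping each answer independently with probability $\eta\in(0,1/2]$. The loss is at most $2N\eta+4(N+1)(17/\eta)^{6N}\varepsilon$.*

## 4 Hard Instances

**Precision.** Two inference rules can be exponentially close and still call for different first queries.

**Theorem 4.1 (Exponential precision is necessary).** *For every $N\ge2$ there are two $\frac15$-nondegenerate models whose inference rules differ by at most $2(9/10)^N$, such that every explorer with budget $N$ falls at least $1/12$ short of the optimal accuracy in one of them.*

Together with Proposition 3.5, this settles the required precision. Fix $\kappa\le1/5$ and a target loss below $1/12$. Then precision $2^{-\Theta(N)}$ is sufficient, and in the worst case necessary.

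**Richer environments.** Theorem 3.1 assumes that answers are binary and do not depend on the order of the queries. Neither assumption can be removed.

**Theorem 4.2 (Limits of inference-only exploration).** *Let $K\ge2$.*

*(i) There is a class of $K$-armed bandit priors with three reward values and a common inference rule, such that no explorer with fewer than $KN$ pulls matches the optimal $N$-pull accuracy throughout the class. Conversely, in every $K$-armed bandit, $KN$ pulls and the inference rule suffice.*

*(ii) For every $\beta\in(0,1/2)$ there are $K$ priors over history-dependent binary environments with a common inference rule and the following properties. Under each prior, two queries achieve accuracy $1-\beta/2$. Every explorer, whatever its budget, has accuracy at most $\frac12+\frac1{2K}+\frac\beta2$ under one of them.*

## 5 Discussion and Conclusions

ICPE and its extension to continuous decisions (Russo et al., 2026) learn their critics from simulated interaction. Our results identify what that interaction adds. In Bernoulli and Gaussian bandits, it supplies no decision-relevant information beyond the exact inference rule. Its benefits there are computational and numerical, and Theorem 4.1 shows that with binary observations the numerical benefit can be exponential. With three outcomes or with history dependence, interaction supplies information that is absent from the inference rule.

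The same conclusions apply to decision-pretrained transformers (Lee et al., 2023), whose ideal output in a bandit is the posterior of the best arm. Although such a model only imitates Thompson sampling, it specifies the Bayes-optimal explorer.

Our results have three limitations. They require accuracy on all datasets, which on-policy training does not guarantee. Theorem 3.3 uses datasets of unbounded size, and we prove no finite-horizon or stable version for Gaussian rewards. Finally, the instance in Theorem 4.1 uses $2N$ distinct queries, so bandits with few arms may be better conditioned.

# Appendix

## A Extended Related Work

**Recovering laws from conditionals.** A positive joint law is determined by the full conditionals of all its variables (Besag, 1974). Majid et al. (2025) study when learned masked conditionals are consistent with a joint law. We are given conditionals of one variable only, and never a conditional of an observation. Classical results relate the posterior mean of a parameter to the marginal law or to the prior (Robbins, 1956; Diaconis and Ylvisaker, 1979). Here we see only the posterior of a finite label.

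**Implicit world models.** Richens et al. (2025) extract a transition kernel from a policy that handles a rich family of goals. We start from a classifier for one target, and recover $Q$ even when the dynamics are not identifiable. Elmoznino et al. (2026) ask the opposite question, namely whether a predictor of observations yields information-gain rewards.

**Tools.** Identity (1) is folklore. The factorization of multilinear forms over disjoint variables is standard. The proof of Lemma B.2 contains an elementary version of the Gelfond–Mahler inequality for products of polynomials (Mahler, 1962). Lemma B.4 uses the Knothe–Rosenblatt coupling, and comparing control problems through such couplings is the idea behind adapted Wasserstein distances (Backhoff-Veraguas et al., 2020).

## B Theoretical Results

### B.1 Idle sets

Consider two laws of $(H^\star,(Y_a)_{a\in T})$, where $T$ is finite and each $Y_a$ takes finitely many values. For functions $f_a$ on these values, define

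$$
L_h(f)=\mathbb E\Big[\mathbf 1_{\{H^\star=h\}}\prod_{a\in T}f_a(Y_a)\Big],\qquad L=\sum_hL_h .
$$

These are polynomials in the values of the $f_a$, homogeneous of degree one in each block $f_a$.

**Lemma B.1.** *(i) If $L_hL'=L'_hL$ for all $h$, then an idle set exists.*

*(ii) Intersections of idle sets are idle. If $B$ is idle in $T$ and $S\subseteq T$, then $B\cap S$ is idle in $S$.*

*Proof.* (i) Write $L=RG$ and $L'=RG'$ with $G,G'$ coprime. From $L_hG'=L'_hG$ we get $L_h=R_hG$ and $L'_h=R_hG'$ for polynomials $R_h$ that sum to $R$.

Factors of a polynomial that is homogeneous in a block are homogeneous in that block, and their degrees add. So there is a set $B$ such that $G,G'$ are multilinear forms in the blocks of $B$, and $R,R_h$ are multilinear forms in the other blocks.

Since $L(\mathbf1)=L'(\mathbf1)=1$, we can normalize so that $R(\mathbf1)=G(\mathbf1)=G'(\mathbf1)=1$. Setting $f_a=\mathbf1$ on $B$ shows that $(R_h)_h$ encodes the distribution of $(H^\star,Y_{T\setminus B})$ under both laws. Setting $f_a=\mathbf1$ off $B$ shows that $G$ and $G'$ encode the distributions of $Y_B$. The factorizations then express independence.

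(ii) If $B_1,B_2$ are idle, then under either law the four groups

$$
Y_{B_1\cap B_2},\qquad Y_{B_1\setminus B_2},\qquad Y_{B_2\setminus B_1},\qquad (H^\star,Y_{T\setminus(B_1\cup B_2)})
$$

are mutually independent. Each of the last three avoids $B_1$ or $B_2$, so it has the same distribution under both laws. Hence $B_1\cap B_2$ is idle. The last claim follows by taking marginals. ∎

### B.2 Binary observations: proof of Theorem 3.1

**Step 1: a polynomial identity.** Fix $S\subseteq\mathcal A$ with $|S|\le N$, and form $L_h,L_h'$ for the variables $X_S$. Encode a dataset $D$ within $S$ by $f_a=(1,0)$, $(0,1)$ or $(1,1)$, according as $a$ has answer $0$, has answer $1$, or is unqueried. Then $L_h(f)=Z_h(D)$.

By compatibility, $L_hL'-L'_hL$ vanishes at all these points. In each block it is a quadratic form in two variables, and such a form is zero if it vanishes at $(1,0)$, $(0,1)$ and $(1,1)$. Applying this block by block gives $L_hL'=L'_hL$. By Lemma B.1, $S$ has an idle subset.

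**Step 2: backward induction.** Let $F,F'$ be functions of full assignments $x$ of $S$, defined on the supports of $Z$ and $Z'$ respectively. Call the pair *shared* if there are an idle $B\subseteq S$ and a function $v$ such that each equals $v(x_{S\setminus B})$ on its domain. Three facts hold.

- The pair $(I(h\mid\cdot),I'(h\mid\cdot))$ is shared, by Step 1.
- A pointwise function of finitely many shared pairs is shared, because idle sets can be intersected.
- If a pair on $S\cup\{a\}$ is shared through $(B,v)$, then its conditional expectations given $X_S$ are shared through $B\cap S$. Indeed, by independence, under either model the conditional expectation equals $\mathbb E[v(X_{(S\cup\{a\})\setminus B})\mid X_{S\setminus B}]$. This involves only the distribution that the two models have in common.

The Bellman recursion uses only these operations. Hence $Q$ and $Q'$ are shared on every $S$, and they agree on the common support.

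**Step 3: one explorer.** At a dataset that is possible in some compatible model, act greedily for the common value of $Q$. Recommend a maximizer of $I$. This is optimal in every compatible model.

For fixed confidence, note that $c\mapsto V(\emptyset)$ is the upper envelope of finitely many lines, one for each deterministic explorer. For all but finitely many $c>0$, every optimal explorer has $\mathbb E[\tau]=-\partial_cV(\emptyset)$ and accuracy $V(\emptyset)+c\,\mathbb E[\tau]$.

The envelope is the same in all compatible models, so the greedy explorers attain the same pairs of cost and accuracy in all of them. These pairs are the vertices of the efficient frontier. A random choice between two adjacent vertices solves the constrained problem. ∎

### B.3 Stability: proof of Theorem 3.2

The proof has three parts. We show that a query cannot both influence the posterior and have different laws in the two models. We then group the queries by the size of this discrepancy, so that each query contributes only a constant factor to the bound. Finally, we couple the two models.

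Put $A=1280\kappa^{-4}$ and $\rho(D)=\log(Z'(D)/Z(D))$. Write $\nabla_au(D)=u(D^{a,1})-u(D^{a,0})$. Call $u$ *$Z$-harmonic* if

$$
u(D)=(1-p_a(D))\,u(D^{a,0})+p_a(D)\,u(D^{a,1})
$$

throughout its domain. Examples are $I(h\mid\cdot)$, $e^\rho$, and $p_b$ on datasets not containing $b$.

**Lemma B.2 (Influence times discrepancy).** *Let $U$ be a set of $m$ queries disjoint from a dataset $D_0$, with $|D_0|+m\le N$. On the extensions of $D_0$ within $U$, let $u$ be $Z$-harmonic, let $u'$ be $Z'$-harmonic, and suppose $|u-u'|\le\eta$. For $a\in U$ and any two such extensions $D_1,D_2$ not containing $a$,*

$$
|\nabla_au(D_1)|\cdot|\nabla_a\rho(D_2)|\le A^m\eta .
$$

*Proof.* Conditioning on $D_0$ does not change $\nabla_a\rho$, so assume $D_0=\emptyset$. For $t\in[0,1]^{U\setminus\{a\}}$ and $y\in\{0,1\}^{U\setminus\{a\}}$, put $w_t(y)=\prod_bt_b^{y_b}(1-t_b)^{1-y_b}$. For $x\in\{0,1\}$ define

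$$
\ell_x(t)=\sum_yw_t(y)Z(y^{a,x}),\qquad s_x(t)=\sum_yw_t(y)Z(y^{a,x})\,u(y^{a,x}),
$$

and define $\ell_x',s_x'$ likewise. Then $\kappa^m\le\ell_x,\ell'_x\le1$.

A dataset $D$ within $U\setminus\{a\}$ corresponds to a point $t(D)$, with coordinate $1/2$ at each of its $j$ unqueried positions. At that point, harmonicity gives $\ell_x=2^{-j}Z(D^{a,x})$ and $s_x=\ell_x\,u(D^{a,x})$. Consider

$$
E(t;\alpha,\beta)=(\alpha s_0+\beta s_1)(\alpha\ell'_0+\beta\ell'_1)-(\alpha s'_0+\beta s'_1)(\alpha\ell_0+\beta\ell_1).
$$

For $t=t(D)$ and $(\alpha,\beta)\in\{(1,0),(0,1),(1,1)\}$, this is $4^{-j}ZZ'(u-u')$ evaluated at $D^{a,0}$, $D^{a,1}$ or $D$. So $|E|\le\eta$ at these points.

Quadratic interpolation at $0,\frac12,1$ increases the supremum norm on $[0,1]$ by a factor of at most $5/4$. Also, if a quadratic form is bounded by $1$ at the three pairs above, then it is bounded by $5$ on $[-1,1]^2$. Hence $|E|\le5(5/4)^{m-1}\eta$ for all $t$ and all $|\alpha|,|\beta|\le1$.

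Substitute $(\alpha,\beta)=(\ell_1,-\ell_0)$. The second product in $E$ vanishes, which leaves

$$
|F(t)G(t)|\le5(5/4)^{m-1}\eta,\qquad F=\ell_1s_0-\ell_0s_1,\qquad G=\ell_1\ell'_0-\ell_0\ell'_1.\tag{3}
$$

Using $|r-r'|\ge\min(r,r')\,|\log(r/r')|$ for $G$, we have

$$
|F(t(D_1))|\ge\kappa^{2m}|\nabla_au(D_1)|,\qquad |G(t(D_2))|\ge\kappa^{2m}|\nabla_a\rho(D_2)|.\tag{4}
$$

It remains to bring these two points together. Let $q$ be a polynomial of degree at most two, and let $t_0\in[0,1]$. Then $|q|\ge|q(t_0)|/32$ at three or more of the points $0,\frac14,\frac12,\frac34,1$. Otherwise, Lagrange interpolation at three failing points would give $|q(t_0)|<|q(t_0)|$, since the weights have absolute values at most $8$, $16$ and $8$. Any two such polynomials therefore have a good point in common.

Both $F$ and $G$ have degree at most two in each coordinate. So we can make $t(D_1)$ and $t(D_2)$ agree one coordinate at a time, losing a factor of at most $32$ in each of $|F|,|G|$ per coordinate. By (3) and (4), the product in the lemma is at most $5\cdot1280^{m-1}\kappa^{-4m}\eta\le A^m\eta$. ∎

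**Grouping the queries.** Fix a set $T$ of $n\le N$ queries. In the next two lemmas, all datasets lie within $T$. Let

$$
\Delta_a=\max_{D\not\ni a}|\nabla_a\rho(D)| .
$$

Since $e^\rho$ is harmonic, changing the status of $a$ among $0$, $1$ and unqueried changes $\rho$ by at most $\Delta_a$. Since $\nabla_a\rho=\operatorname{logit}p'_a-\operatorname{logit}p_a$, we also have $|p_a-p'_a|\le\Delta_a$.

Let $T_0=\{a:\Delta_a=0\}$. List the other queries by increasing $\Delta_a$, and start a new group whenever $\Delta_a$ exceeds four times the sum of all earlier values. Call these groups $T_1,\dots,T_k$. Put $n_j=|T_j|$ and $T_{\le j}=T_0\cup\dots\cup T_j$, and let $\sigma_j=\sum_{a\in T_{\le j}}\Delta_a$.

The first query of $T_j$ brings the running sum to at most $5/4$ times its own value. Each later one multiplies the sum by at most $5$. Thus

$$
4\sigma_{j-1}<\Delta_a\quad\text{and}\quad\sigma_j\le5^{n_j}\Delta_a\qquad(a\in T_j,\ j\ge1).\tag{5}
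$$

Define $g_{k+1}=0$ and $g_j=(10A)^{n_j}(g_{j+1}+1/\sigma_j)$ for $1\le j\le k$.

**Lemma B.3.** *Let $1\le j\le k+1$. Take either $(u,\eta)=(I(h\mid\cdot),\varepsilon)$, or $(u,\eta)=(p_b,\Delta_b)$ with $b\in T_{\le j-1}$. If $D,\tilde D$ lie in the domain of $u$ and agree on $T_{\le j-1}$, then $|u(D)-u(\tilde D)|\le\eta g_j$.*

*Proof.* In both cases the primed counterpart $u'$ is $Z'$-harmonic and within $\eta$ of $u$. We use downward induction on $j$. The case $j=k+1$ is trivial.

Take $a\in T_j$ and any $D\not\ni a$ in the domain of $u$. Let $D^*$ attain $\Delta_a$. Let $D_0$ agree with $D$ on the groups below $j$, agree with $D^*$ on the groups above $j$, and leave $T_j$ unqueried. Extend $D_0$ on $T_j$ in two ways: by copying $D$ to get $D_1$, and by copying $D^*$ to get $D_2$.

The datasets $D_2$ and $D^*$ differ only on $T_{\le j-1}$. By (5),

$$
|\nabla_a\rho(D_2)|\ge\Delta_a-2\sigma_{j-1}\ge\Delta_a/2 .
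$$

Lemma B.2 with $U=T_j$, together with (5), gives $|\nabla_au(D_1)|\le2(5A)^{n_j}\eta/\sigma_j$. Since $D_1$ and $D$ agree on $T_{\le j}$, the induction hypothesis yields

$$
|\nabla_au(D)|\le2\eta g_{j+1}+2(5A)^{n_j}\eta/\sigma_j .
$$

By harmonicity, this bounds the effect of any change in the status of $a$.

To pass from $D$ to $\tilde D$, first change all groups above $j$. Then change the queries of $T_j$ one at a time. The total change is at most

$$
\eta\big[(1+2n_j)g_{j+1}+2n_j(5A)^{n_j}/\sigma_j\big]\le\eta g_j .\qquad∎
$$

**Coupling a fixed sequence of queries.** Order $T$ arbitrarily as $a_1,\dots,a_n$. With independent uniform variables $\xi_t$ on $[0,1]$, set

$$
X_t=\mathbf1\{\xi_t\le p_{a_t}(X_{<t})\},\qquad X'_t=\mathbf1\{\xi_t\le p'_{a_t}(X'_{<t})\}.
$$

**Lemma B.4.** *We have $\mathbb E\,\|I(\cdot\mid X)-I'(\cdot\mid X')\|_\infty\le(30A)^n\varepsilon$.*

*Proof.* Let $q_j$ be the probability that $X$ and $X'$ differ somewhere on $T_{\le j}$. It is nondecreasing in $j$. Put $W_j=1+\sum_{l=j+1}^kq_lg_l$.

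Take $b=a_t\in T_{\le j}$, and suppose that the two pasts agree on $T_{\le j}$. Let $l>j$ be the lowest group on which they differ, with $l=k+1$ if they coincide. By Lemma B.3, the conditional probability that $X_t\ne X'_t$ is

$$
|p_b(X_{<t})-p'_b(X'_{<t})|\le\Delta_b(1+g_l).
$$

Each value $l\le k$ occurs with probability at most $q_l$. So $b$ is the first disagreement within $T_{\le j}$ with probability at most $\Delta_bW_j$. Summing over $b$ gives $q_j\le\sigma_jW_j$. In particular, $q_0=0$.

For $j\ge1$ we have $q_jg_{j+1}\le W_j$, by monotonicity of $q_j$ and because $g_{k+1}=0$. Therefore

$$
q_jg_j=(10A)^{n_j}\big(q_jg_{j+1}+q_j/\sigma_j\big)\le2(10A)^{n_j}W_j .
$$

It follows that $W_{j-1}=W_j+q_jg_j\le(30A)^{n_j}W_j$. Since $W_k=1$, we get $W_0\le(30A)^n$.

Finally, apply Lemma B.3 to $I$ at the lowest group on which $X$ and $X'$ differ. The expectation in the statement is at most $\varepsilon+\varepsilon\sum_{l\ge1}q_lg_l=\varepsilon W_0$. ∎

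*Proof of Theorem 3.2.* The bound is immediate for the stop action. By conditioning on $D$, it suffices to treat $Q(\emptyset,a)$.

Run a deterministic explorer that starts with $a$ and is then optimal for $Z$, obtaining answers $X$. Generate $X'$ on the same queries, from the same uniform variables, as above. Given the joint past, each new coordinate of $X'$ has its $Z'$-predictive law. So $V'(X'_{\le t})-ct$ is a supermartingale up to time $\tau$, and

$$
Q'(\emptyset,a)\ge\mathbb E\big[\max_hI'(h\mid X'_{\le\tau})-c\tau\big].
$$

On the other hand,

$$
Q(\emptyset,a)=\mathbb E\big[\max_hI(h\mid X_{\le\tau})-c\tau\big].
$$

The explorer's decision tree has at most $2^N$ leaves. On the event that a given leaf is reached, the construction coincides with the coupling of Lemma B.4 along the path to that leaf. Summing over leaves gives

$$
Q(\emptyset,a)-Q'(\emptyset,a)\le(60A)^N\varepsilon\le(17/\kappa)^{4N}\varepsilon .
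$$

Exchanging the two models completes the proof. ∎

### B.4 The algorithm: proof of Proposition 3.5

In each case the true model is feasible in step 1.

(i) The support of $Z'$ contains that of $Z$, so Theorem 3.1 applies at every dataset that the explorer can reach.

(ii) Suppose that two $\kappa$-nondegenerate inference rules differ by at most $\varepsilon'$. By Theorem 3.2, acting greedily for $Q'$ loses at most $2(17/\kappa)^{4N}\varepsilon'$ at each of at most $N$ decisions. The recommendation loses at most $2\varepsilon'$. Here $\varepsilon'=2\varepsilon$.

(iii) We have $|Z_hZ'-Z'_hZ|\le2\varepsilon$ at every dataset. Interpolating as in Lemma B.2 gives $|L_hL'-L'_hL|\le2(5/4)^N\varepsilon$ at all points $f_a=(1-t_a,t_a)$ with $t_a\in[0,1]$.

The two noisy models correspond to $t_a\in\{\eta,1-\eta\}$. They are $\eta$-nondegenerate, so each dataset has probability at least $\eta^N$. Their inference rules therefore differ by at most $\varepsilon'=2(5/4)^N\eta^{-2N}\varepsilon$. By the argument in (ii), the loss in the noisy version of $Z$ is at most $4(N+1)(17/\eta)^{6N}\varepsilon$.

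Flipping answers changes the accuracy of any explorer by at most $N\eta$. Applying this to the returned explorer and to the optimal one adds $2N\eta$. ∎

### B.5 General rewards

*Proof of Theorem 3.3.* **(a) implies (b).** Identify $\Theta$ with a Borel subset of $[0,1]$. The space $\Omega$ of $K$-tuples of unordered pairs from $\Theta$ is standard Borel.

Let $\mathcal P_h$ be the measure $\mathcal P(H^\star=h,\theta\in\cdot)$. Let $m_h$ and $m'_h$ be the images of $\mathcal P_h\otimes\sum_g\mathcal P'_g$ and $\mathcal P'_h\otimes\sum_g\mathcal P_g$ under the map

$$
(\theta,\vartheta)\mapsto(\{\theta_i,\vartheta_i\})_{i\le K}\in\Omega .
$$

For bounded Borel functions $f_i$, the product $\prod_if_i(\theta_i)f_i(\vartheta_i)$ is a function on $\Omega$. Its integrals under $m_h$ and $m_h'$ are $L_h(f)L'(f)$ and $L'_h(f)L(f)$.

Since $I=I'$, these integrals agree whenever each $f_i$ is the likelihood of a finite sample from arm $i$. The corresponding functions on $\Omega$ are bounded, include the constant $1$, and are closed under multiplication. By (a), continuity in $x$ and separability, countably many of them separate the points of $\Omega$. They therefore generate its Borel $\sigma$-field. The functional monotone class theorem gives $m_h=m'_h$.

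Consequently $L_hL'=L'_hL$ for all bounded Borel $f_i$. Take the $f_i$ constant on the dyadic cells of level $r$. Lemma B.1 gives an idle set $B_r$ for the discretized parameters. Some set $B$ occurs for infinitely many $r$. Since the dyadic cells generate the Borel sets, $B$ is idle for the parameters themselves.

**Equality of $Q$.** Let $B$ be idle. The posterior of $H^\star$ and the predictive laws of the arms outside $B$ depend only on the data from outside $B$, and they are the same under both priors. Pulling an arm in $B$ changes none of them. By backward induction, $Q$ depends only on those data and on $|D|$, and it is the same under both priors.

**(b) implies (a).** Suppose that $\varphi_\theta\varphi_{\vartheta'}=\varphi_\vartheta\varphi_{\theta'}$ with $\{\theta,\vartheta'\}\ne\{\vartheta,\theta'\}$. Cancelling positive densities shows that $\theta\ne\vartheta$ and $\theta\ne\theta'$.

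Take one arm. Let $\mathcal P$ be uniform on $\{(1,\theta),(2,\vartheta)\}$ and $\mathcal P'$ uniform on $\{(1,\theta'),(2,\vartheta')\}$. The likelihood ratios agree, so $I=I'$. The empty set is not idle, because $\mathcal P\ne\mathcal P'$. The full set is not idle, because under $\mathcal P$ the parameter determines $H^\star$. ∎

*Proof of Corollary 3.4.* Thompson sampling draws its arm from $I(\cdot\mid D)$, so Theorem 3.3 gives an idle set $B$. We show that $B$ is empty.

If $B=[K]$, then $H^\star$ is both a function of $\theta$ and independent of it. So it is constant, which contradicts full support.

If $\emptyset\ne B\ne[K]$, condition on $\theta_{B^c}$. The event $\{H^\star\in B\}$ is then both determined by $\theta_B$ and independent of it, so it has conditional probability $0$ or $1$. But $\theta_B$ is independent of $\theta_{B^c}$ and has full support. Hence $\max_{i\in B}\theta_i$ falls on either side of $\max_{i\notin B}\theta_i$ with positive probability, which is a contradiction. ∎

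### B.6 Hard instances

*Proof of Theorem 4.1.* Let $H^\star$ be a uniform bit. There are two blocks of $N$ queries, conditionally independent given $H^\star$. Write $\nu_\theta$ for the law of independent $\mathrm{Bernoulli}(\theta)$ bits. A block of *weight* $w$ is drawn as follows:

- with probability $w$, uniformly among the strings of parity $H^\star$;
- with probability $w$, from $\nu_{2/3}$;
- with probability $1-2w$, from $\nu_{4/5}$.

The weights of the two blocks are $(\frac12,\frac16)$ in $Z$ and $(\frac16,\frac12)$ in $Z'$.

On any set of at most $N$ queries, the answers are a mixture of product laws with parameters in $[\frac12,\frac45]$. So both models are $\frac15$-nondegenerate.

Any proper part of a block is independent of $H^\star$. Thus the posterior is uniform unless the dataset is an entire block $x$. In that case

$$
I(\mathrm{parity}(x)\mid x)=\frac12+\frac{\nu_{1/2}(x)}{2\,[\nu_{1/2}(x)+\nu_{2/3}(x)+r\,\nu_{4/5}(x)]},\qquad r=\frac{1-2w}{w}\in\{0,4\}.
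$$

The two values differ by at most

$$
\frac{2\,\nu_{1/2}(x)\,\nu_{4/5}(x)}{\nu_{2/3}(x)^2}=2\,(9/10)^N ,
$$

since each coordinate contributes $9/10$ whichever bit it holds.

Reading a whole block of weight $w$ gives accuracy $(1+w)/2$, so the optimum is $3/4$ in both models. An explorer can complete only the block containing its first query. If that block has weight $w$, its accuracy is at most $(1+w)/2$. Averaged over the two models, its accuracy is therefore at most $\frac12(\frac34+\frac7{12})=\frac23$, which is $1/12$ below the optimum. ∎

*Proof of Theorem 4.2.* (i) Let $H^\star$ be uniform on $\{-1,1\}$. Each pull of arm $i$ returns $H^\star$ with probability $e_i\in(0,1)$, and returns $0$ otherwise. For every vector $e$, the posterior is uniform until a nonzero reward appears, and is a point mass afterwards.

Consider an explorer with $M<KN$ pulls. When all rewards are zero, some arm $i$ is pulled at most $M/K$ times in expectation. Set $e_i=\beta$, and $e_j=\beta^2$ for $j\ne i$. By a union bound, the explorer's accuracy is at most

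$$
\tfrac12+\tfrac12\big(\beta M/K+\beta^2M\big).
$$

Pulling arm $i$ exactly $N$ times gives accuracy $\frac12+\frac12N\beta+O(\beta^2)$. This is strictly larger for small $\beta$.

Conversely, pull every arm $N$ times and recommend a maximizer of $I$. Any $N$-pull explorer can be simulated from these data, so it cannot be more accurate.

(ii) Let $H^\star$ be a uniform bit. If the first action is $i$, it returns $1$ with probability $e_i$, independently of $H^\star$. Every later observation equals $H^\star$ if the first was $1$, and equals $0$ otherwise. The inference rule does not depend on $e$.

In the $i$-th prior, take $e_i=1-\beta$ and $e_j=\beta$ for $j\ne i$. Starting with action $i$ gives accuracy $1-\beta/2$ after two queries. Any explorer starts with some action $i$ with probability at most $1/K$. Under the corresponding prior, its accuracy is at most $\frac12+\frac12(\frac1K+\beta)$. ∎
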